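\documentclass[10pt]{scrartcl}
\usepackage[total={16.2cm,24cm}]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Core up to Proposed Projects\\ in Participatory Budgeting with Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider participatory budgeting with arbitrary costs and nonnegative additive utilities. The Method of Equal Shares represents every cohesive group of voters up to one project taken from the group's own proposal. We ask whether \emph{all} groups can be protected in this way, allowing any fixed number $K$ of proposed projects. The answer is no: for every $K$, the core up to $K$ proposed projects can be empty. However, an arbitrarily small margin restores existence. If a group may spend only a $1-\eps$ fraction of its share, or may claim only a $1-\eps$ fraction of the utility of its proposal, then $K=O(\eps^{-2}\log(1/\eps))$ suffices in every election. A polynomial dependence on $1/\eps$ is unavoidable, since $K=\Omega(\eps^{-1/4})$ is necessary even when both margins are allowed. For the margin on utility, we give a deterministic polynomial-time rule with $K=O(\eps^{-4})$.
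\end{abstract}

\section{Introduction}

In participatory budgeting (PB), the residents of a city vote on which projects to fund. A group of residents has a strong complaint about the result if it can point to a proposal that fits within its share of the budget and that all its members like better. Outcomes that admit no such complaint form the \emph{core}. With indivisible projects and additive utilities the core can be empty \citep{fms}, so some complaints have to be dismissed.

A natural choice is to dismiss complaints that amount to rounding errors. \citet{pps} do this by letting a member of the group imagine that one more project has been funded. They prove that the Method of Equal Shares satisfies extended justified representation (EJR) in this sense, which protects groups with similar utilities. For arbitrary groups, their guarantee also loses a factor logarithmic in the ratio between the largest and the smallest positive utility.

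Where the extra project comes from matters. Consider Dreamtown, a fictional city with at least two residents and a list of ordinary projects. Each resident also submits a personal dream project. It costs the entire budget, nobody else values it, and she values it above all ordinary projects combined. If the extra project can be anything on the ballot, then every complaint is dismissed, even when the city funds nothing. For this kind of reason, \citet{pps} require the extra project to be one that the group has \emph{proposed}. The tolerance then depends on the complaint itself. In particular, a proposal made of very small projects must be matched almost exactly.

Recent progress on the core uses the weaker convention. \citet{bgp} proved that the core is nonempty for approval-based committee elections. \citet{skowron-core} extended their method to PB with additive utilities, with an error equal to each voter's utility for her best project on the whole ballot. In Dreamtown, the empty outcome meets this guarantee. We study what can be guaranteed when only proposed projects count.

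\subsubsection*{No fixed number of proposed projects is enough}

One might hope that the best project can be replaced by a proposed one, or at least by ten of them. Our first result rules this out (Theorem~\ref{thm:empty}).

\medskip\noindent
\emph{For every $K$, there is an election with additive utilities and $O(K^2)$ voters in which the core up to $K$ proposed projects is empty.}
\medskip

The election has many tiny projects and a single type of large project. If no large project is funded, then competition among groups turns a small shortfall in one district into a big shortfall in another, and these two districts can object with many large projects. If some large project is funded, then a group can object with a proposal whose new projects are all tiny.

\subsubsection*{Any margin restores existence}

Our second result shows that the impossibility disappears once we allow a margin (Theorem~\ref{thm:exist}).

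\medskip\noindent
\emph{For additive utilities, if each group may spend a $1-\eps$ fraction of its share, then the core up to $O(\eps^{-2}\log(1/\eps))$ proposed projects is nonempty.}
\medskip

Utilities are compared exactly, and the number of projects does not depend on the election. The same outcome also protects groups that spend their full share, up to a factor $1-\eps$ in utility. Our counterexample survives margins of order $K^{-4}$. Hence, for either kind of margin, the least number $K(\eps)$ of proposed projects that always suffices satisfies
\[
\Omega(\eps^{-1/4})\le K(\eps)\le O(\eps^{-2}\log(1/\eps)).
\]

The proof uses a market in which no voter may offer more than a small fraction of her money for one project. This cap makes the equilibrium safe to round. It also identifies the extra projects: they are those for which the voter would have liked to exceed the cap.

\subsubsection*{A polynomial-time rule}

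The market equilibrium comes from a fixed-point theorem. For the margin on utility, we can avoid that theorem (Theorem~\ref{thm:algo}).

\medskip\noindent
\emph{For additive utilities, one can compute in polynomial time an outcome that approximates the core within a factor $1-\eps$ in utility, up to $O(\eps^{-4})$ proposed projects.}

\subsubsection*{Related work}

\citet{fms} introduced approximations to the core whose additive error is measured in units of a voter's best project. \citet{msww} obtained constant-factor approximations by rounding market equilibria, with an extra project that ranges over all candidates. The core up to one \emph{proposed} project appears in \citet[Definition~6]{skowron-robust}; Theorem~\ref{thm:empty} shows that it is not always satisfiable. For the weaker axiom of full justified representation, \citet{nt} give a polynomial-time rule that works up to one project.

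\citet{jmw} allow no extra projects and instead shrink each group's share by a constant factor. Their result holds for all monotone preferences, and the factor cannot be less than~$2$; see \citet{sn} for an approach through equilibria. For additive utilities, Theorem~\ref{thm:exist} brings this factor arbitrarily close to~$1$ at the price of constantly many proposed projects.

We borrow several ideas. Our market is a variant of Lindahl equilibrium \citep{foley}. Serving leftover voters with geometrically shrinking budgets, and computing stable sets by multiplicative weights, are ideas of \citet{jmw}. Our local search uses an entropy of payments as its potential, following \citet{kp}, \citet{bgp} and \citet{skowron-core}.

\section{Preliminaries}

An \emph{election} consists of a set $N$ of $n$ voters, a set $C$ of $m$ projects, a budget $b>0$, costs $\cost(c)>0$ and utilities $u_i(c)\ge0$. All these numbers are rational. Costs, utilities and prices extend to sets by summation. An \emph{outcome} is a set $W\subseteq C$ with $\cost(W)\le b$. Projects of cost zero can be added to the outcome at the end without affecting our guarantees.

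\begin{definition}[Core up to $K$ proposed projects]\label{def:core}
Let $s,\gamma\in(0,1]$. An outcome $W$ is in the \emph{$(s,\gamma)$-core up to $K$ proposed projects} if for every nonempty $S\subseteq N$ and every $T\subseteq C$ with $\cost(T)\le s\cdot b|S|/n$, there are $i\in S$ and $X\subseteq T$ with $|X|\le K$ such that
\[
u_i(W\cup X)\ge\gamma\, u_i(T).
\]
When $s=\gamma=1$, we speak of the \emph{core up to $K$ proposed projects}.
\end{definition}

The case $s=\gamma=1$, $K=0$ is the core. The case $s=1$, $\gamma=1/\alpha$, $K=1$ is the $\alpha$-core of \citet{pps}.

\section{The Core up to $K$ Proposed Projects May Be Empty}

\begin{theorem}\label{thm:empty}
Let $K\ge0$ be an integer, $d=24(K+2)$ and $\eps=1/(1000d^4)$. There is an election with additive utilities and $3d^2$ voters in which the $(1-\eps,1-\eps)$-core up to $K$ proposed projects is empty.
\end{theorem}

\subsection{The Election}

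Set
\[
R=d^2,\qquad M=\frac d8=3K+6,\qquad \ell=\frac1{24d},\qquad \mu=2\eps=\frac1{500R^2},\qquad \zeta=\frac{\mu}{4R}.
\]
There are two districts $A$ and $Z$, each with $R$ identical voters, and $R$ further voters $1,\dots,R$, whom we call \emph{villagers}. A \emph{bloc} is a district or a single villager. The utility of a bloc is that of any one of its members. The budget is $3R$, so the share of a group $S$ is $|S|$.

\begin{center}
\begin{tabular}{lccccc}
\toprule
& \multicolumn{3}{c}{utility per unit} & & \\
& $A$ & villager $k$ & $Z$ & cost per unit & units available\\
\midrule
good $p$ & $1$ & $0$ & $0$ & $1$ & $R-1$\\
good $e_k$ & $0$ & $1$ & $0$ & $1$ & $3R$\\
good $g_k$ & $1/d$ & $1$ & $0$ & $1+1/d$ & $3R$\\
good $h_k$ & $0$ & $1$ & $1$ & $2$ & $3R$\\
large project & $1$ & $0$ & $1$ & $2+\ell$ & $R$\\
\bottomrule
\end{tabular}
\end{center}

The goods $e_k,g_k,h_k$ exist for each villager $k$ and are worthless to the other villagers. Each unit of a good is cut into $1/\zeta$ equal \emph{tiny projects}. The $R$ large projects are not cut. Thus the cost of a set of projects is the sum of its utilities over the blocs, plus $\ell$ for each large project in it.

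District $A$ can turn only $R-1$ of its $R$ dollars into good $p$. To get its last unit of utility, it needs either a large project or the goods $g_k$, and any $d$ villagers can help it with the latter.

\subsection{Proof of Theorem~\ref{thm:empty}}

Suppose that $W$ is in the $(1-\eps,1-\eps)$-core up to $K$ proposed projects. Let $j$ be the number of large projects in $W$. For each bloc $x$, let $U_x$ be its utility for $W$, and call $V_x=(1+\mu)U_x+\mu$ its \emph{target}. Write
\[
v_A=V_A-R,\qquad v_Z=V_Z-R,\qquad v_k=V_k-1,\qquad v_B=\textstyle\sum_{k=1}^R v_k .
\]
Since $\sum_xU_x+j\ell\le3R$ and there are $R+2$ blocs,
\begin{equation}\label{eq:budget}
v_A+v_B+v_Z\le5R\mu-j\ell .
\end{equation}

\paragraph{Plans.} A \emph{plan} consists of nonnegative real amounts of the goods, with at most $R-1$ units of $p$, together with some of the large projects \emph{that belong to $W$}. We claim that for each nonempty union $S$ of blocs,
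\begin{equation}\label{eq:plan}
\text{every plan that gives each bloc in $S$ at least its target costs more than $(1-\mu)|S|$.}
\end{equation}
Suppose some such plan is cheaper. It costs at most $3R$, so it respects the available amounts. Round each amount down to a multiple of $\zeta$. This yields a set $T\subseteq C$ with $\cost(T)\le(1-\eps)|S|$, and each bloc loses at most $(R+1)\zeta$ in the rounding. Every project in $T\setminus W$ is tiny. So for each bloc $x$ in $S$ and each $X\subseteq T$ with $|X|\le K$,
\[
(1-\eps)u_x(T)\ge U_x+\mu/2-(R+1)\zeta>U_x+K\zeta\ge u_x(W\cup X).
\]
This contradicts the choice of $W$, and \eqref{eq:plan} follows.

\paragraph{A single villager.} Villager $k$ reaches her target with $V_k$ units of $e_k$, so $v_k>-\mu$. Hence $V_k^+=\max\{V_k,1\}$ satisfies $V_k^+\le V_k+\mu$. In the plans below, each participating villager $k$ receives at most one unit of $g_k$ or $h_k$. We \emph{top her up} by adding enough $e_k$ to bring her utility to exactly $V_k^+$.

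\paragraph{District $Z$ and all villagers.} If $V_Z\le R$, buy $V_Z/R$ units of each $h_k$ and top up all villagers. The cost is at most $2R+v_Z+v_B+R\mu$, so \eqref{eq:plan} gives $v_Z+v_B>-3R\mu$. If $V_Z>R$, the same inequality follows from $v_k>-\mu$. With \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:A}
v_A<8R\mu-j\ell,\qquad\text{and in particular}\qquad U_A<R+1 .
\end{equation}

\paragraph{The two districts.} Let $T$ consist of $R-2K-5$ large projects and $3K+7$ units of $p$. As $\ell R=K+2$, we have $\cost(T)\le2R-1\le(1-\eps)2R$, so the group $A\cup Z$ may propose $T$. Adding $K$ projects to $W$ raises any utility by at most $K$. For district $A$ this is not enough, because $U_A+K<R+K+1\le(1-\eps)(R+K+2)=(1-\eps)u_A(T)$. So we must have $U_Z+K\ge(1-\eps)(R-2K-5)>R-2K-6$. Thus
\begin{equation}\label{eq:Z}
U_Z>R-M\qquad\text{and}\qquad v_Z>-M .
\end{equation}

\paragraph{District $A$ and $d$ villagers.} Write $\alpha=-v_A$ for the shortfall of $A$, and suppose that $\alpha\ge0$. Let $f=V_A/R\le1$, and let $D$ be a set of $d$ villagers. Buy $f(R-1)$ units of $p$ and $f$ units of $g_k$ for each $k\in D$, and top up the villagers in $D$. District $A$ gets exactly $V_A$, and the cost is at most $R+d-\alpha+\sum_{k\in D}v_k+d\mu$. By \eqref{eq:plan}, $\sum_{k\in D}v_k>\alpha-(R+2d)\mu\ge\alpha-2R\mu$. The villagers can be partitioned into $d$ such sets. Therefore
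\begin{equation}\label{eq:amplify}
\alpha\ge0\quad\Longrightarrow\quad v_B>d\,(\alpha-2R\mu).
\end{equation}
In words, the villagers must together receive about $d$ times the shortfall of $A$. We now reach a contradiction for each value of $j$.

\paragraph{Case $j=0$.} By \eqref{eq:budget} and \eqref{eq:Z},
\begin{equation}\label{eq:B}
v_B<\alpha+M+5R\mu .
\end{equation}
Let $G$ be the total amount of the goods $g_k$ in $W$. The total amount of the goods $h_k$ is $U_Z$. Hence $G\le\sum_kU_k-U_Z<v_B+M$. We also have $U_A\le R-1+G/d$ and, by \eqref{eq:A}, $V_A\le U_A+2R\mu$. It follows that
\[
\alpha\ge1-\frac Gd-2R\mu>1-\frac{\alpha+2M}{d}-7R\mu=\frac34-\frac\alpha d-7R\mu .
\]
Since $d\ge48$ and $R\mu<1/500$, this gives $\alpha>1/2$. Now \eqref{eq:amplify} yields $v_B>d\alpha/2=4M\alpha$. But $(4M-1)\alpha>2M-\frac12>M+1$, so $v_B>\alpha+M+1$. This contradicts \eqref{eq:B}.

\paragraph{Case $j\ge1$.} By \eqref{eq:A}, $\alpha-2R\mu>\ell-10R\mu\ge\ell/2$. Thus $V_A<R$, and by \eqref{eq:amplify} some villager $k$ has
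\[
v_k>\frac{d\ell}{2R}=\frac1{48R}.
\]
Moreover $v_B>\alpha-2R\mu$, so \eqref{eq:budget} gives $v_Z<7R\mu-\ell<0$. Hence $V_A$ and $V_Z$ both lie in $[j,R]$.

Consider the following plan for all voters except $k$. Keep the $j$ large projects of $W$. Buy $V_A-j\le R-1$ units of $p$. For every villager $k'\ne k$, buy $(V_Z-j)/(R-1)\le1$ units of $h_{k'}$ and top her up. All targets in this group are met. By \eqref{eq:budget}, the cost is
\[
V_A+V_Z+\sum_{k'\ne k}V_{k'}^++j\ell\le(3R-1)-v_k+6R\mu .
\]
So \eqref{eq:plan} gives $v_k<9R\mu=9/(500R)<1/(48R)$, a contradiction. \qed

\begin{remark}
The number of projects and the ratio between positive utilities are both polynomial in $K$. So the logarithmic factor in the core guarantee of Equal Shares cannot be exchanged for polylogarithmically many proposed projects, by any rule.
\end{remark}

\section{Existence with a Margin}

\begin{theorem}\label{thm:exist}
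Let $0<\eps\le1/2$ and $K=\lceil64\,\eps^{-2}\ln(576/\eps^3)\rceil$. Every election with additive utilities has an outcome that is both in the $(1-\eps,1)$-core and in the $(1,1-\eps)$-core, up to $K$ proposed projects.
\end{theorem}

We will give each voter personal prices whose sum over voters is close to the true costs. Every affordable proposal is then cheap for some member of the group. The following lemma says that such a member has no complaint. The parameter $a$ is needed only in Section~\ref{sec:algo}.

\begin{lemma}\label{lem:prices}
Let $u$ and $\pi$ be nonnegative additive functions on $C$. Let $Y\subseteq C$, $\lambda,q>0$ and $a\ge0$. Suppose that $\pi(c)\le\lambda u(c)$ for all $c\in Y$, and that $\pi(Y)+\lambda a\ge q$. For $T\subseteq C$, let $X=\{c\in T\setminus Y:\pi(c)<\lambda u(c)\}$. Then
\[
u(T)\le\max\{1,\pi(T)/q\}\cdot\bigl(u(Y\cup X)+a\bigr).
\]
\end{lemma}
\begin{proof}
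Put $T'=T\setminus X$ and $U=u(Y)+a$. The quantity $\lambda u(c)-\pi(c)$ is nonnegative on $Y$ and nonpositive on $T'\setminus Y$. Hence
\[
\lambda u(T')-\pi(T')\le\lambda u(Y)-\pi(Y)\le\lambda U-q .
\]
The middle term is nonnegative, so $U>0$ and $\lambda\ge q/U$. If $u(T')>U$, then $\pi(T)\ge q+\lambda(u(T')-U)\ge q\,u(T')/U$. Thus $u(T')\le\max\{1,\pi(T)/q\}\,U$ in all cases. Adding $u(X)$ proves the claim, as $X\cap Y=\emptyset$.
\end{proof}

\subsection{A Market with Capped Offers}

Give each voter one dollar. Voter $i$ chooses a rate $\lambda_i$ and offers $\lambda_i$ dollars per unit of utility, but never more than $\delta$ for one project. Fix $\Lambda>0$ such that $\Lambda u_i(c)>\delta$ whenever $u_i(c)>0$.

\begin{lemma}\label{lem:market}
For every nonempty $G\subseteq N$ and $\delta>0$, there are $x\in[0,1]^C$, rates $\lambda\in(0,\Lambda]^G$ and prices $\pi_i(c)\ge0$ such that:
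\begin{enumerate}
\item[(a)] $\sum_{i\in G}\pi_i(c)\le\cost(c)$, with equality if $x_c>0$;
\item[(b)] $\pi_i(c)\le\min\{\lambda_iu_i(c),\delta\}$, with equality if $x_c<1$;
\item[(c)] $\sum_cx_c\pi_i(c)\le1$, with equality if $\lambda_i<\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda\in[0,\Lambda]^G$, define
\[
o_i(c)=\min\{\lambda_iu_i(c),\delta\},\qquad O(c)=\sum_{i\in G}o_i(c),\qquad \pi_i(c)=\frac{o_i(c)\,\cost(c)}{\max\{O(c),\cost(c)\}}.
\]
Consider the map that sends $x_c$ to the point of $[0,1]$ nearest to $x_c+O(c)-\cost(c)$, and sends $\lambda_i$ to the point of $[0,\Lambda]$ nearest to $\lambda_i+1-\sum_cx_c\pi_i(c)$. It is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point, $x_c>0$ implies $O(c)\ge\cost(c)$, and $x_c<1$ implies $O(c)\le\cost(c)$. This gives (a) and (b). A voter with $\lambda_i=0$ would spend nothing, and the map would raise her rate. So $\lambda_i>0$, which forces her to spend at most $1$. If $\lambda_i<\Lambda$, she also spends at least $1$.
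\end{proof}

\subsection{Rounding the Equilibrium}

For the rest of this section, let $\eta=\eps/4$ and $\delta=\eta^2/(2\ln(9/\eta^3))$, so that $K\ge2/\delta$. We say that a set $Y$ \emph{serves} voter $i$ at prices $\pi_i$ if for every $T\subseteq C$ there is $X\subseteq T$ with
\[
|X|\le\frac{\pi_i(T)}\delta\qquad\text{and}\qquad u_i(T)\le\max\Bigl\{1,\frac{\pi_i(T)}{1-\eta}\Bigr\}\,u_i(Y\cup X).
\]
Every superset of $Y$ then also serves $i$ at these prices.

\begin{lemma}\label{lem:round}
For every nonempty $G\subseteq N$, there are a set $Y$ with $\cost(Y)\le(1+\eta)|G|$ and nonnegative prices with $\sum_{i\in G}\pi_i(c)\le\cost(c)$ for all $c$, such that $Y$ serves all but at most $\eta^2|G|/4$ voters of $G$.
\end{lemma}
\begin{proof}
Take $x,\lambda,\pi$ from Lemma~\ref{lem:market}. Put each project $c$ into $Y$ independently with probability $x_c$. Every $c\notin Y$ has $x_c<1$, so $\pi_i(c)=\min\{\lambda_iu_i(c),\delta\}$.

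If $\lambda_i=\Lambda$, then each project outside $Y$ with positive utility has price $\delta$ for $i$. So $i$ is served, with $X$ the set of these projects in $T$.

Suppose that $\lambda_i<\Lambda$. If $\pi_i(Y)\ge1-\eta$, then $i$ is served by Lemma~\ref{lem:prices} with $a=0$, since every project in the set $X$ of that lemma has price $\delta$. The variable $\pi_i(Y)$ has mean $1$ and is a sum of independent variables with values in $[0,\delta]$. By the Chernoff bound,
\[
\Pr[\pi_i(Y)<1-\eta]\le e^{-\eta^2/(2\delta)}=\eta^3/9 .
\]
By Markov's inequality, more than $\eta^2|G|/4$ voters are unserved with probability at most $4\eta/9$.

By (a) and (c), the expected cost of $Y$ is at most $|G|$. So the cost exceeds $(1+\eta)|G|$ with probability at most $1/(1+\eta)\le1-\eta/2$. The two failure probabilities sum to less than $1$.
\end{proof}

Even a single voter can complain, so the remaining voters must be served too. We let them shop at a steep discount. This keeps their prices small, and we can afford it because they are few.

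\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Scale the costs and the budget so that $b=(1+\eta)^2n$. Let $\theta_0=1$ and $\theta_h=\eta2^{-h}$ for $h\ge1$. Start with $G_0=N$. While $G_h\ne\emptyset$, apply Lemma~\ref{lem:round} to $G_h$ with the costs $\theta_h\cdot\cost$. Let $Y_h$ be the resulting set, and let $G_{h+1}$ consist of the voters of $G_h$ whom it does not serve. For $h\ge1$ we have $|G_h|\le\eta^24^{-h}n$, so the process ends. The union $W$ of the sets $Y_h$ is an outcome, because
\[
\cost(W)\le\sum_h\frac{(1+\eta)|G_h|}{\theta_h}\le(1+\eta)\,n\Bigl(1+\sum_{h\ge1}\eta2^{-h}\Bigr)=b .
\]
Give each voter the prices from the round in which she was served. Then $W$ serves everyone, and $\sum_{i\in N}\pi_i(c)\le\sum_h\theta_h\cost(c)\le(1+\eta)\cost(c)$ for every $c$.

Let $S$ be nonempty, and let $\cost(T)\le s\cdot b|S|/n$ with $s\le1$. By averaging, some $i\in S$ has $\pi_i(T)\le s(1+\eta)^3\le2s$. Note that $(1-\eta)/(1+\eta)^3\ge1-4\eta=1-\eps$. Since $W$ serves $i$, there is $X\subseteq T$ with
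\[
|X|\le2s/\delta\le K\qquad\text{and}\qquad u_i(T)\le\max\Bigl\{1,\frac s{1-\eps}\Bigr\}\,u_i(W\cup X).
\]
Taking $s=1-\eps$ and $s=1$ gives the two claims.
\end{proof}

\begin{remark}
For $s<1/K$, the set $X$ in this proof is empty. So the same outcome is also approximately stable in the sense of \citet{jmw}, with a factor depending only on $\eps$.
\end{remark}

\section{A Polynomial-Time Rule}\label{sec:algo}

\begin{theorem}\label{thm:algo}
For additive utilities and rational $0<\eps\le1/2$, an outcome in the $(1,1-\eps)$-core up to $1152\lceil20/\eps\rceil^4$ proposed projects can be computed deterministically in time polynomial in the input size and $1/\eps$.
\end{theorem}

The rule has two phases. The first spends a small part of the budget so that each remaining project is large for few voters, compared with the utility they already have. In the second, voters ignore the projects that are large for them and buy the others by local search.

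\subsection{Making Large Projects Rare}

The next lemma is a deterministic form of the stability result of \citet{jmw}, for objections that consist of one project.

\begin{lemma}\label{lem:layer}
Given $C'\subseteq C$ and a rational $B>0$, one can compute in polynomial time a set $Y\subseteq C'$ with $\cost(Y)\le B$ such that for every $c\in C'\setminus Y$,
\[
|\{i\in N:u_i(c)>u_i(Y)\}|\le144\,n\,\cost(c)/B .
\]
\end{lemma}
\begin{proof}
We first describe one round, for a nonempty group $G$ and a number $\beta>0$. Buy all projects of $C'$ that cost at most $\beta/m$, and let $C''$ be the set of the others. If $C''$ is empty, all voters of $G$ are \emph{settled}. Otherwise, start with weights $w_c=1$ for $c\in C''$, write $\|w\|$ for their sum, and repeat the following step $I=\lceil2m\log_2(2m)\rceil$ times. Set
\[
x_c=\frac{\beta w_c}{\|w\|\,\cost(c)} .
\]
Call $c\in C''$ \emph{high} for $i$ if the set $\{c'\in C'':u_i(c')\ge u_i(c)\}$ has $x$-mass at most $1$. Let
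\[
g_c=\frac{\beta\,|\{i\in G:c\text{ is high for }i\}|}{|G|\,\cost(c)}\in[0,m],
\]
and multiply each $w_c$ by $1+g_c/m$.

The high projects of a voter have total mass at most $1$, so $\sum_cw_cg_c\le\|w\|$ in every step. At the end we therefore have $\|w\|\le me^{I/m}$. We also have $w_c\ge2^{I\bar g_c/m}$, where $\bar g_c$ is the average of $g_c$ over the steps. Thus $\bar g_c\le\log_2e+\frac12<2$. Let $H_i$ be the set of projects that are high for $i$ in at least half of the steps. Then
\begin{equation}\label{eq:high}
|\{i\in G:c\in H_i\}|\le4|G|\,\cost(c)/\beta\qquad\text{for all }c\in C''.
\end{equation}

A voter with $H_i=C''$ is settled. For any other voter $i\in G$, let $c_i$ be her best project in $C''\setminus H_i$, and let $F_i=\{c\in C'':u_i(c)\ge u_i(c_i)\}$. She becomes settled when we buy a project of $F_i$. The average $\bar x$ of the vectors $x$ gives each $F_i$ mass more than $1/2$, and $\sum_c\bar x_c\cost(c)=\beta$. So, as long as more than $|G|/4$ voters are unsettled, some project $c$ settles at least $|G|\cost(c)/(8\beta)$ of them. We buy such projects until at most $|G|/4$ voters remain unsettled. These projects cost at most $8\beta$ in total, so the round costs at most $9\beta$.

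Run rounds $h=0,1,\dots$ with $\beta=B/(18\cdot2^h)$ on the voters who are still unsettled, of whom there are at most $n/4^h$. Let $Y$ be the set of all projects bought. Then $\cost(Y)\le B$. If $c\in C'\setminus Y$ and $u_i(c)>u_i(Y)$, then $c\in H_i$ in the round in which $i$ was settled. Summing \eqref{eq:high} over the rounds gives the bound.
\end{proof}

\subsection{Buying Small Projects}

In the second phase, each voter starts with one dollar. She offers for each project a fraction of her current balance, proportional to her utility for it. Purchases can be reversed.

\begin{lemma}\label{lem:local}
Let $1/\eta\ge20$ be an integer, let $v_i(c)\in[0,\eta]$ be rational, and let each $q(c)$ be a positive integer multiple of $\eta/m$. In time polynomial in the input size and $1/\eta$, one can compute a set $Y$ with $q(Y)\le n$, rates $\lambda_i>0$ and prices $\pi_i(c)\ge0$ such that:
\begin{enumerate}
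\item[(a)] $\sum_i\pi_i(c)\le(1+5\eta)^2q(c)$;
\item[(b)] $\pi_i(c)\le\lambda_iv_i(c)$, with equality if $c\notin Y$;
\item[(c)] $\pi_i(Y)+\lambda_i\ge1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=\eta^2/(4nm)$. Each $q(c)$ is a multiple of $\xi$, and $n\xi\le\eta q(c)/4$. We maintain a set $Y$, initially empty, and payments $p_{ic}\ge0$ that are multiples of $\xi$. A payment is positive only if $c\in Y$ and $v_i(c)>0$, and $\sum_ip_{ic}=q(c)$ for $c\in Y$. Voter $i$ has balance $r_i=1-\sum_cp_{ic}$ and offers $o_{ic}=r_iv_i(c)$. Write $O_c=\sum_io_{ic}$. As long as possible, perform the first applicable move in this list.
\begin{description}
\item[Add.] If $c\notin Y$ and $O_c>(1+4\eta)q(c)$, add $c$ with payments $p_{ic}\le o_{ic}/(1+3\eta)$. Suitable multiples of $\xi$ exist, since $O_c/(1+3\eta)\ge(1+\eta/2)q(c)\ge q(c)+n\xi$.
\item[Drop.] If $c\in Y$ and $O_c<q(c)/(1+3\eta)$, remove $c$ and refund its payments.
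\item[Shift.] If $c\in Y$ and $p_{ic}>(1+5\eta)o_{ic}+2\xi$, pick a voter $j$ with $p_{jc}\le(1+4\eta)o_{jc}-2\xi$. Decrease $p_{ic}$ and increase $p_{jc}$ by $\xi$. Such a voter exists: as Drop does not apply, $\sum_j((1+4\eta)o_{jc}-p_{jc})\ge\eta q(c)/2\ge2n\xi$.
\end{description}
No move takes more than a $2\eta$ fraction of a balance, so all balances stay positive and $q(Y)\le n$.

To bound the number of moves, let $f(r)=r(1-\ln r)$, which is concave with $f'(r)=-\ln r$. Consider
\[
\Phi=\sum_{i,c}p_{ic}\ln\frac{v_i(c)}{p_{ic}}+\sum_if(r_i),
\]
where terms with $p_{ic}=0$ are omitted, here and below. In the next two estimates, $r_i$ is the balance before the move. By concavity, Add raises $\Phi$ by at least
\[
\sum_ip_{ic}\ln\frac{v_i(c)(r_i-p_{ic})}{p_{ic}}\ge q(c)\ln\bigl((1+3\eta)(1-\eta)\bigr)\ge\frac{\eta q(c)}2 .
\]
By concavity and the log-sum inequality, Drop raises $\Phi$ by at least
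\[
\sum_ip_{ic}\ln\frac{p_{ic}}{v_i(c)(r_i+p_{ic})}\ge q(c)\ln\frac{q(c)}{O_c+\eta q(c)}\ge q(c)\ln\frac1{1-\eta/2}\ge\frac{\eta q(c)}2 .
\]
As a function of the payments, $\Phi$ is concave with partial derivatives $\ln(o_{ic}/p_{ic})-1$. After a Shift we still have $p_{ic}\ge(1+5\eta)o_{ic}$ and $p_{jc}\le(1+4\eta)o_{jc}$. So Shift raises $\Phi$ by at least $\xi\ln\frac{1+5\eta}{1+4\eta}\ge\xi\eta/2$. Initially $\Phi=n$, and always $\Phi\le nm+n$. Hence there are at most $2nm/(\xi\eta)$ moves.

At the end, put $\lambda_i=(1+5\eta)r_i$. Let $\pi_i(c)=\lambda_iv_i(c)$ for $c\notin Y$, and $\pi_i(c)=\min\{p_{ic},\lambda_iv_i(c)\}$ for $c\in Y$. Then (b) holds by definition, and (a) holds because Add does not apply. As Shift does not apply, $\pi_i(c)\ge p_{ic}-2\xi$ for $c\in Y$. Thus $\pi_i(Y)+\lambda_i\ge1-2m\xi\ge1-\eta$.
\end{proof}

\subsection{Combining the Two Phases}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
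Let $\eta=1/\lceil20/\eps\rceil$, $D=2/\eta^2$ and $\delta=\eta^4/576$. Scale so that $b=(1+\eta)n$.

Apply Lemma~\ref{lem:layer} $D$ times with $B=\eta n/D$, each time to the projects not yet chosen. This gives disjoint sets $Y_1,\dots,Y_D$, whose union $W_0$ costs at most $\eta n$. Let
\[
L_i=\{c\notin W_0:u_i(c)>\eta^2u_i(W_0)\}
\]
be the set of projects that are large for $i$. If $c\in L_i$, then $u_i(c)>u_i(Y_t)$ for at least $D/2$ indices $t$. Counting the pairs $(i,t)$ with this property, we get
\begin{equation}\label{eq:rare}
|\{i:c\in L_i\}|\le\frac{288D}{\eta}\,\cost(c)=\frac\eta\delta\,\cost(c)\qquad\text{for every }c .
\end{equation}

Put $a_i=\eta u_i(W_0)$. Let $v_i(c)=u_i(c)/a_i$ if $c\notin W_0\cup L_i$ and $a_i>0$, and let $v_i(c)=0$ otherwise. Then $v_i(c)\le\eta$, and $a_iv_i(c)=u_i(c)$ for all $c\notin W_0\cup L_i$. Let $q(c)$ be $\cost(c)$ rounded up to a multiple of $\eta/m$. Obtain $Y$ and prices $\pi_i$ from Lemma~\ref{lem:local}, and return $W=W_0\cup Y$. Its cost is at most $\eta n+n=b$.

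Let $S$ be nonempty and $\cost(T)\le b|S|/n$. Then $q(T)\le(1+\eta)|S|+\eta\le(1+2\eta)|S|$. By \eqref{eq:rare}, Lemma~\ref{lem:local}(a) and averaging, some $i\in S$ has
\[
\pi_i(T)+\delta\,|T\cap L_i|\le P,\qquad\text{where }P=(1+5\eta)^2(1+\eta)(1+2\eta)\le2 .
\]
Take $X=T\cap L_i$, so that $|X|\le2/\delta=1152/\eta^4$. Apply Lemma~\ref{lem:prices} to $v_i$ and $\pi_i$, with $a=1$ and $q=1-\eta$. The exceptional set of that lemma is empty by Lemma~\ref{lem:local}(b), so $v_i(T)\le\frac P{1-\eta}(v_i(Y)+1)$. The sets $W_0$, $X$ and $Y\setminus(W_0\cup L_i)$ are disjoint subsets of $W\cup X$. Therefore
\begin{align*}
u_i(T)&\le u_i(W_0)+u_i(X)+a_iv_i(T)\\
&\le\frac P{1-\eta}\bigl(u_i(W_0)+u_i(X)+a_iv_i(Y)+a_i\bigr)\le\frac{P(1+\eta)}{1-\eta}\,u_i(W\cup X).
\end{align*}
Finally, $(1-\eta)/(P(1+\eta))\ge1-15\eta\ge1-\eps$.
\end{proof}

\begin{remark}
For nonempty $X$ we have $u_i(W\cup X)\le|X|\max_{c\in X}u_i(W\cup\{c\})$. So with $\eps=1/2$, the rule returns an outcome in the $\alpha$-core of \citet{pps} for an absolute, though large, constant $\alpha$.
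\end{remark}

\section{Conclusion}

For additive utilities, the guarantee that Equal Shares gives to cohesive groups cannot be given to all groups, even with any fixed number of proposed projects in place of one. It can be given within any margin $\eps$, and the number of proposed projects needed lies between two powers of $1/\eps$.

We have not determined the exponent, which is between $1/4$ and $2$, and our constants are too large for use in a city election. We do not know whether the margin on shares in Theorem~\ref{thm:exist} can be achieved in polynomial time. Finally, our counterexample uses unequal costs and utilities that do not come from approval ballots. It would be interesting to know whether a fixed number of proposed projects suffices under unit costs, or when each voter values an approved project at its cost.

\end{document}
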